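# Degeneracy Limits the Advantage of Quantum Neural Networks as Quantum Information Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a qubit stored in the ground space of a stabilizer Hamiltonian of odd distance $d$, in a single-qubit field of strength $\lambda\to0$. Suppose that every Pauli error of weight at most $p$ can occur, and let $q=d-2p$. Syndrome decoding has mean square readout error $O(\lambda^{2q+2})$. A theorem of Zhong, Shtanko and Movassagh states that a quantum neural network (QNN) can always reach $O(\lambda^{4q})$. We show that this fails for every low-density parity-check code in a generic field, in at least two logical bases, once $p$ and $q$ exceed a constant. When $q$ is large and $q/d$ is small, no measurement improves the exponent of syndrome decoding by more than a small fraction. For $p\ge2$ and every stabilizer code, we construct a QNN with error $O(\lambda^{\min(4q,\,2q+6)})$. We prove that this is optimal for the rotated surface code in a generic field when $3\le q\le\sqrt d-2$. Thus the best guarantee that holds for all codes adds four to the exponent instead of doubling it.

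---

The Hamiltonian of a topological memory is never exactly a sum of stabilizers. Under suitable conditions its ground space survives weak perturbations [1–3], but the perturbed codewords contain virtual errors, which a syndrome measurement turns into real ones. It is therefore natural to ask how much a coherent decoder can gain over measuring the original stabilizers.

Zhong, Shtanko and Movassagh [4] posed this as a question about the power of the perturbation strength in the readout error. They concluded that an unrestricted QNN nearly doubles this power, and they gave a matching lower bound. Related work studies the thresholds of syndrome decoding in perturbed codes [5, 6]. In particular, Ref. [6] gives evidence that measuring stabilizers does not lower the threshold of the toric code in a transverse field. The general theory of approximate error correction expresses the optimal fidelity through the Knill–Laflamme matrix [7–11]. The expansion in Ref. [10] shows that small eigenvalues of this matrix can amplify a violation of the Knill–Laflamme conditions. To our knowledge, this effect has not been evaluated for perturbed stabilizer codes.

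Here we show that it can remove nearly all of the advantage. A code is degenerate if two different errors act identically on it, as happens in every low-density parity-check (LDPC) code once $p$ reaches half the weight of a check. A perturbation splits such errors only slightly. We use this to build combinations of errors that cancel many orders of perturbation theory and leave a long chain of virtual errors as their leading term. The result is a lower bound for all decoders. For the surface code near its correction radius, we match it exactly.

**Problem setup.** We use the model of Ref. [4] with 1-local perturbations. Take an $[[n,1,d]]$ stabilizer code with $d$ odd, checks $S$, and encoding isometry $J_0$. Let

$$H=H_0+\lambda V,\qquad H_0=-\sum_S S,\qquad V=\sum_{j=1}^n\left(h_j^xX_j+h_j^yY_j+h_j^zZ_j\right).\tag{1}$$

The code is *$r$-LDPC* if each check acts on at most $r$ qubits and each qubit belongs to at most $r$ checks. A statement holds for *generic* $V$ if it holds outside the zero set of a nonzero polynomial in $h$. It then holds almost surely for the random fields of Ref. [4].

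The qubit is encoded by an isometry $J$ onto the two lowest levels of $H$, with $J\to J_0$ as $\lambda\to0$. Our lower bounds hold for every such $J$. Our upper bounds use the choice in Eq. (S3) of the Supplementary Information (SI), unless stated otherwise.

The noise applies a random Pauli operator $P$ of weight at most $p\geq1$. Each such operator has a positive probability that does not depend on $\lambda$. We write

$$q=d-2p\ge1 .$$

A *decoder* for the basis $Q\in\{X,Y,Z\}$ is a Hermitian operator $O$ with $\|O\|\le1$, which may depend on $V$ and $\lambda$. This covers all measurements with outcomes $\pm1$, with or without ancillas. A QNN is a decoder of the form $U_Q^\dagger Z_0U_Q$, where $U_Q$ is unitary and $Z_0$ acts on the output qubit. The generalization error is

$$\varepsilon_Q(O)=\mathbb E_P\int d\mu(\psi)\,\langle\psi|J^\dagger POPJ-Q|\psi\rangle^2,\tag{2}$$

where $\mu$ is a fixed distribution with a density on the Bloch sphere. As in Ref. [4], asymptotic notation refers to $\lambda\to0$ with the code, $p$ and $V$ fixed.

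**Limitations of arbitrary decoders.** Syndrome decoding achieves $\varepsilon_Q=O(\lambda^{2q+2})$ [4, Theorem 2]. Theorem 3 of Ref. [4] asserts that some QNN achieves $O(\lambda^{4q})$. Its proof inverts the scalar part of the Knill–Laflamme matrix and treats the inverse as bounded. This is valid if the code is nondegenerate for the given errors, and we do not dispute the theorem in that case. For a degenerate code the matrix becomes singular as $\lambda\to0$, and the conclusion itself can fail.

**Theorem 1** (LDPC codes, informal). *Consider an $r$-LDPC code, generic $V$, and a basis $Q$ that anticommutes with some logical Pauli operator of weight $d$.*

*(a) There is $c=c(r)>0$ such that every decoder has $\varepsilon_Q=\Omega(\lambda^{4q-4\lfloor c\min(p,q)\rfloor})$.*

*(b) For each $\eta>0$ there are $c',c''>0$, depending only on $r$ and $\eta$, such that every decoder has $\varepsilon_Q=\Omega(\lambda^{2(1+\eta)q+c''})$ whenever $q\le c'd$.*

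At least two of the three bases satisfy the hypothesis. The earlier lower bound was $\Omega(\lambda^{4q})$ [4, Proposition 1]. SI Section II gives the formal statement and its proof.

The idea is as follows. A decoder that rarely fails on errors of weight at most $p$ must also handle their linear combinations. For a check $S_i$, the combination $S_i-1$ annihilates the unperturbed code. On the perturbed code it acts as $\lambda u_{i,1}+\lambda^2u_{i,2}+\cdots$, where $u_{i,\ell}$ is a sum of clusters of at most $\ell$ errors attached to $S_i$. For two distant checks, the first order cancels in

$$u_{1,1}(S_2-1)-u_{2,1}(S_1-1).\tag{3}$$

A determinant built from $a$ distant checks cancels the first $a-1$ orders. This gives an operator of weight $p$ that prepares, with amplitude $\lambda^a$, a state whose leading term carries about $p+a$ errors. For $a\approx q/2$ these errors cover half of a logical operator. The decoder then fails with probability of roughly $\lambda^q$, as a syndrome measurement does.

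Although Theorem 1(b) concerns errors near the correction radius, it has a consequence for independent noise.

**Corollary 1** (informal). *In the setting of Theorem 1, replace the noise by independent depolarizing noise of rate $\rho=\lambda^\beta$. If $0<\beta\le2$, syndrome decoding misreads a random eigenstate of $Q$ with probability $O(\rho^{(d+1)/2})$, the same bound as without the field. If $\beta>2$ and $d$ is large, every decoder misreads it with probability $\Omega(\rho^{d/2}\lambda^{-cd})$, where $c=c(r,\beta)>0$.*

Thus, for large LDPC codes, the field begins to dominate the failure probability at $\rho\sim\lambda^2$, even for the best decoder.

**Optimal decoding using QNN.** Some advantage survives for every code.

**Theorem 2** (all stabilizer codes, informal). *For $p\ge2$ and every $V$ of the form (1), some QNN has $\varepsilon_Q=O(\lambda^{\min(4q,\,2q+6)})$.*

The network rotates one representative error space for each low-weight syndrome back to its unperturbed position, and then decodes in the standard way. SI Section III gives the construction. The surface code [12, 13] shows that it cannot be improved.

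**Theorem 3** (surface code, informal). *Consider the rotated surface code, with $V$ generic or $V=\sum_j(X_j+Z_j)$. If $3\le q\le\sqrt d-2$, then in every basis the optimal error is*

$$\min_O\varepsilon_Q(O)=\Theta(\lambda^{2q+6}).$$

*For all $p,q\ge1$, it is $\Omega(\lambda^{2q+8\lceil3q^2/p\rceil})$.*

The proof is in SI Section IV. The table compares the powers of $\lambda$ for this code.

| | Syndrome decoding | Optimal decoder | Stated in [4] |
|---|---|---|---|
| $3\le q\le\sqrt d-2$ | $2q+2$ | $2q+6$ | $4q$ |
| $d=49,\ p=22$ | 12 | 16 | 20 |
| $d=225,\ p=106$ | 28 | 32 | 52 |

The exponent $\min(4q,2q+6)$ differs from $4q$ only for $q\ge5$. All noisy simulations in Ref. [4] have $q\le3$.

**Discussion.** For 1-local perturbations and $p\ge2$, Theorems 2 and 3 determine the best exponent that can be guaranteed as a function of $q\ge3$. It is $2q+6$, compared with $2q+2$ for syndrome decoding. Theorem 1 shows that the loss of the quadratic advantage follows from the sparsity of the checks alone.

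These results concern the order in $\lambda$ for a fixed code. The constants in the lower bounds can be very small for large codes, and we make no claim about thresholds at fixed $\lambda$. The proofs use noise containing all Pauli types, so they do not cover pure bit-flip noise. We leave open the exact surface code exponent for $q>\sqrt d-2$, in particular whether the term of order $q^2/p$ in Theorem 3 is needed. Perturbations that act on several qubits at once also remain to be treated.

---

# Supplementary Information

Section I develops the perturbation theory and states four lemmas. Section II derives a general lower bound, Proposition 1, and deduces Theorem 1 and Corollary 1. Sections III and IV prove Theorems 2 and 3. No result of Ref. [4] is assumed.

## I. Perturbed stabilizer codes

Let $\mathcal A_w$ be the span of the Pauli operators of weight at most $w$. We call a multiple of the identity a *scalar*. By the definition of distance,

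$$J_0^\dagger EJ_0\text{ is a scalar for all }E\in\mathcal A_{d-1}.\tag{S1}$$

For a Pauli operator $P$, let $\mathcal E(P)$ be twice the number of checks that anticommute with it. Define

$$\mathcal L(O)=\sum_S(O-SOS).$$

Then $\mathcal L(P)=\mathcal E(P)P$. Moreover $(H_0-E_0)OJ_0=\mathcal L(O)J_0$, where $E_0$ is the ground energy of $H_0$. Let $\mathcal P$ be the linear map that keeps the Pauli operators with $\mathcal E=0$ and removes the others. Let $G$ be the graph on the qubits in which two qubits are adjacent if some check acts on both.

We expand in the $3n$ variables $h$ and later substitute $\lambda h$. The *support* of a monomial $h^\alpha$ is the set of qubits whose variables occur in it. Let $\sigma^\alpha$ be the product, in any order, of the single-qubit Pauli operators that correspond to its factors.

A series is *labelled* if the coefficient of each $h^\alpha$ is a multiple of $\sigma^\alpha$. Its part of degree $\ell$ then lies in $\mathcal A_\ell$. Labelled series are closed under sums, products, adjoints, conjugation by Pauli operators and taking homogeneous parts. They are closed under inversion when the constant term is $1$. We write $h_K$ for $h$ with the variables outside a set of qubits $K$ set to zero.

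The first lemma is an operator form of Bloch's wave operator [14], with the usual linked-cluster property (compare [15]).

**Lemma 1.** *Near $h=0$ there is a unique analytic $C(h)$ with $C(0)=1$ and*

$$\mathcal P(C)=1,\qquad \mathcal L(C)+VC=C\,\mathcal P(VC).\tag{S2}$$

*It has the following properties.*

*(a) $C$ is labelled.*

*(b) If $K,K'$ are disjoint and no edge of $G$ joins them, then $C(h_{K\cup K'})=C(h_K)C(h_{K'})$.*

*(c) The range of $W(h)=C(h)J_0$ is spanned by the two lowest eigenstates of $H_0+V$.*

By (a) and (S1), the matrix $W^\dagger W$ evaluated at $\lambda h$ is a scalar up to $O(\lambda^d)$. Our default encoding is

$$J=W(W^\dagger W)^{-1/2},\qquad W=W(\lambda h).\tag{S3}$$

The second lemma describes how a check acts on the perturbed code.

**Lemma 2.** *For a check $S$, the series $u_S=SCSC^{-1}$ is labelled, has constant term $1$, and satisfies $SW=u_SW$. The support of every nonconstant monomial occurring in $u_S$ is connected in $G$ and meets $\operatorname{supp}S$.*

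Next, let $L=\prod_jL_j$ be a nontrivial logical Pauli operator of weight $d$, with single-qubit factors $L_j$. Write $L_I=\prod_{j\in I}L_j$. Let $G_L$ be the graph on $\operatorname{supp}L$ in which $j,j'$ are adjacent if some check anticommutes with both $L_j$ and $L_{j'}$. It is a subgraph of $G$.

For a proper subset $\Lambda\subsetneq\operatorname{supp}L$, the *test field* on $\Lambda$ is

$$V=-\sum_{j\in\Lambda}z_j,\qquad z_j=x_jL_j,$$

with real variables $x_j$. We write $z^I=\prod_{j\in I}z_j$, and use $\equiv$ for equality modulo all the $x_j^2$.

**Lemma 3.** *The graph $G_L$ is connected. For the test field on $\Lambda$, the following hold.*

*(a) $C\equiv\sum_{I\subseteq\Lambda}c_Iz^I$ with every $c_I>0$.*

*(b) Let $j_0,j_1,\dots,j_\ell$ be a shortest path in $G_L$, with $\ell\geq1$ and $\gamma=\{j_1,\dots,j_\ell\}\subseteq\Lambda$. If a check $S$ anticommutes with $L_{j_0}$ and $L_{j_1}$, then the coefficient of $z^\gamma$ in $u_S$ is negative.*

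Finally, let $|\pm\rangle$ be the eigenvectors of $Q$, and define the worst failure probability

$$\delta_Q(O)=\max_{P,\pm}\tfrac12\left(1\mp\langle\pm|J^\dagger POPJ|\pm\rangle\right),$$

where $P$ has weight at most $p$. Since $\mu$ has a density, $(\int\langle\psi|\cdot|\psi\rangle^2d\mu)^{1/2}$ is a norm on Hermitian $2\times2$ matrices. Hence, uniformly in $O$,

$$\varepsilon_Q=\Theta\Big(\max_P\|J^\dagger POPJ-Q\|^2\Big),\qquad\text{and so}\qquad\varepsilon_Q=\Omega(\delta_Q^2).\tag{S4}$$

The last lemma is an elementary instance of the approximate linearity of error correction [8, 11]. We write $|A|_1$ for the sum of the absolute values of the Pauli coefficients of $A$.

**Lemma 4.** *For every decoder and all $A,B\in\mathcal A_p$,*

$$\big\|[J^\dagger B^\dagger AJ,\,Q]\big\|\le\sqrt{8\delta_Q}\,\big(|A|_1\|BJ\|+|B|_1\|AJ\|\big).$$

**Proof of Lemma 1.** If $e$ commutes with all checks, then $\mathcal P(Oe)=\mathcal P(O)e$. So when $\mathcal P(C)=1$, the expression $\mathcal L(C)+VC-C\mathcal P(VC)$ lies in $\ker\mathcal P$. Its derivative in $C$ at $(C,h)=(1,0)$ is $\mathcal L$, which is invertible on $\ker\mathcal P$. The analytic implicit function theorem gives existence and uniqueness.

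(a) Equation (S2) determines the coefficient of $h^\alpha$ from the coefficients of its proper divisors. Both $\mathcal L$ and $\mathcal P$ are diagonal in the Pauli basis, so the claim follows by induction on the degree.

(b) Let $C,C'$ be the solutions for the fields $V,V'$ on $K,K'$. By (a), they are supported on $K$ and $K'$. Put $e=\mathcal P(VC)$ and $e'=\mathcal P(V'C')$.

No check meets both sets, so $\mathcal E(PP')=\mathcal E(P)+\mathcal E(P')$ for Pauli operators $P$ on $K$ and $P'$ on $K'$. On such products, $\mathcal L$ therefore obeys the Leibniz rule and $\mathcal P$ is multiplicative. Thus $\mathcal P(CC')=1$, $\mathcal P((V+V')CC')=e+e'$, and

$$\mathcal L(CC')+(V+V')CC'=CC'(e+e').$$

Uniqueness gives (b).

(c) With $e=\mathcal P(VC)$, we have $(H_0+V-E_0)W=CeJ_0=W\,J_0^\dagger eJ_0$. The range of $W$ is therefore an invariant two-dimensional subspace. It tends to the code space, so its two eigenvalues tend to $E_0$. For small $h$ they are the lowest two. ∎

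**Proof of Lemma 2.** The first two properties follow from Lemma 1(a). Since $SJ_0=J_0$, we have $SW=SCSJ_0=u_SW$.

Consider a nonconstant monomial with support $K$. The support of $S$ is a clique in $G$, so it meets at most one connected component of $K$. Let $K_1$ be that component, or the empty set if there is none. By Lemma 1(b), $C(h_K)=C(h_{K_1})C(h_{K\setminus K_1})$, and the second factor commutes with $S$. Hence $u_S(h_K)=u_S(h_{K_1})$. The monomial can occur only if $K=K_1$. ∎

**Proof of Lemma 3.** We first show that

$$\mathcal E(L_I)>0\quad\text{for }\emptyset\ne I\subsetneq\operatorname{supp}L.\tag{S5}$$

Otherwise $L_I$ and $LL_I$ commute with all checks and have weight less than $d$. Both then act as scalars on the code, and so does $L$, which is a contradiction.

Each check anticommutes with an even number of the $L_j$, and these all lie in one component of $G_L$. So every component $I$ has $\mathcal E(L_I)=0$. By (S5), $G_L$ is connected.

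(a) Since $C$ is labelled, it has the stated form, with $c_\emptyset=1$. By (S5), $\mathcal P(VC)\equiv0$. Equation (S2) becomes

$$\mathcal L(C)\equiv\Big(\sum_jz_j\Big)C,\tag{S6}$$

that is, $\mathcal E(L_I)c_I=\sum_{j\in I}c_{I\setminus\{j\}}$. Positivity follows by induction on $|I|$.

(b) Set the variables outside $\gamma$ to zero. As in the exponential ansatz of Ref. [16], write $C\equiv e^T$ with $T=\sum_{I\ne\emptyset}T_Iz^I$. For a check $S'$, let $T^{S'}$ be the sum of the terms of $T$ that anticommute with $S'$. Then $u_{S'}\equiv\exp(-2T^{S'})$.

A shortest path contains no triangle, so $S'$ anticommutes with at most two of the $L_j$ with $j\in\gamma$. Each term of $T^{S'}$ contains one of them, so $(T^{S'})^3\equiv0$. Dividing (S6) by $C$ gives $\sum_{S'}(1-u_{S'})\equiv\sum_jz_j$, and therefore

$$\sum_I\mathcal E(L_I)T_Iz^I\equiv\sum_jz_j+2\sum_{S'}(T^{S'})^2.\tag{S7}$$

By induction on $|I|$, all $T_I$ are nonnegative, and $T_I>0$ when $|I|=1$.

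Now let $I=\{j_k,\dots,j_\ell\}$ with $1\le k<\ell$. Some check anticommutes with $L_{j_k}$ and $L_{j_{k+1}}$, and hence with no other factor on $\gamma$. It contributes $4T_{\{j_k\}}T_{I\setminus\{j_k\}}$ to the coefficient of $z^I$ on the right of (S7), and all other contributions are nonnegative. Downward induction on $k$ gives $T_\gamma>0$.

Finally, $j_0$ is not adjacent to $j_k$ for $k\ge2$. So on $\gamma$ the check $S$ anticommutes only with $L_{j_1}$. Hence $(T^S)^2\equiv0$, and the coefficient of $z^\gamma$ in $u_S$ is $-2T_\gamma<0$. ∎

**Proof of Lemma 4.** For $\phi=PJ|\pm\rangle$, the bound $O^2\le1$ gives $\|(O\mp1)\phi\|^2\le4\delta_Q$. Thus $\|OPJ-PJQ\|\le\sqrt{8\delta_Q}$. By linearity, $\|OAJ-AJQ\|\le|A|_1\sqrt{8\delta_Q}$, and likewise for $B$. The lemma follows from the identity

$$[J^\dagger B^\dagger AJ,Q]=(BJ)^\dagger(AJQ-OAJ)+(OBJ-BJQ)^\dagger AJ.\qquad∎$$

## II. Proof of Theorem 1

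Fix a logical operator $L$ of weight $d$ whose action $\bar L=J_0^\dagger LJ_0$ anticommutes with $Q$. Let $M\ge0$ and $a,m\ge1$ be integers. A *layout of type $(M,a,m)$* assigns the following to each pair $(b,i)$ with $1\le b\le2M$ and $1\le i\le a$:

- A shortest path in $G_L$ with $i$ edges. Its first vertex is called the *anchor*, and its other $i$ vertices form the set $\gamma_{bi}$.
- A check $S_{bi}$ of weight at most $m+1$ that anticommutes with the factors of $L$ at the first two vertices of the path.

Let $N_{bi}$ be the set of qubits within distance $a$ of $\operatorname{supp}S_{bi}$ in $G$. Put $N_b=\bigcup_iN_{bi}$ and $N=\bigcup_bN_b$. We require the sets $N_{bi}$ to be pairwise disjoint, and

$$|N\cap\operatorname{supp}L|\le2p+2M(a-m)\le d.\tag{S8}$$

The empty layout, with $M=0$, always exists.

**Proposition 1.** *Each layout of type $(M,a,m)$ gives a nonzero polynomial $\tau(h)$ with the following property. If $\tau(h)\ne0$, then, uniformly over decoders,*

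$$\delta_Q=\Omega\big(\lambda^{2q-2M(a-2m)}\big).$$

**Proof.** We construct $A,B\in\mathcal A_p$ and apply Lemma 4.

*Step 1: the operators.* Fix $b$. Write $S_i=S_{bi}$, and let $u_{i,\ell}$ be the part of $u_{S_i}$ of degree $\ell$. Define

$$F_b=\det\begin{pmatrix}u_{1,1}&\cdots&u_{1,a-1}&S_1-1\\ \vdots&&\vdots&\vdots\\ u_{a,1}&\cdots&u_{a,a-1}&S_a-1\end{pmatrix}=\sum_{i=1}^a\Delta_i\,(S_i-1),\tag{S9}$$

where the $\Delta_i$ are the cofactors of the last column. This is an operator version of the elimination used in Padé approximation [17].

By Lemma 2, row $i$ is supported on $N_{bi}$. Entries in different rows therefore commute. So the determinant and its cofactor expansion are well defined, and a determinant of this kind with two equal columns vanishes. Each $\Delta_i$ is labelled, and homogeneous of degree

$$g=a(a-1)/2$$

in the variables of $N_b$. Different $F_b$ commute, since their supports are disjoint.

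Let $\Gamma=\bigcup\gamma_{bi}$, so that $|\Gamma|=2M(g+a)$. Subtracting $|\Gamma|$ throughout (S8) shows that there is a set $K$ with

$$(N\cap\operatorname{supp}L)\setminus\Gamma\ \subseteq\ K\ \subseteq\ \operatorname{supp}L\setminus\Gamma,\qquad|K|=2p-2M(g+m).$$

It contains all anchors. It is also nonempty when $M=0$, since $p\ge1$. Split it into equal halves $K_A$ and $K_B$, with the anchors for $b\le M$ in $K_A$ and the other anchors in $K_B$. Set

$$A=L_{K_A}F_1\cdots F_M,\qquad B=L_{K_B}F_{M+1}\cdots F_{2M}.$$

Each check in $A$ acts on its anchor, so it acts on at most $m$ qubits outside $K_A$. Every term of $A$ thus has weight at most $|K_A|+M(g+m)=p$. The same holds for $B$.

*Step 2: the norms.* For $1\le\ell<a$, the sum $\sum_i\Delta_iu_{i,\ell}$ is a determinant with two equal columns, so it vanishes. By Lemma 2,

$$F_bW=f_bW,\qquad f_b=\sum_i\Delta_i\sum_{\ell\ge a}u_{i,\ell}.\tag{S10}$$

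Take a monomial of $u_{i,\ell}$ with $\ell\ge a$. Its support is connected and meets $\operatorname{supp}S_i$. So the support either lies inside $N_{bi}$, or contains a qubit at each distance $0,\dots,a$ from $\operatorname{supp}S_i$. In both cases the monomial has degree at least $a$ in the variables of $N_{bi}$. Every monomial of $F_bW$ therefore has degree at least $g+a$ in the variables of $N_b$.

In $F_1\cdots F_MW$ we may move any $F_b$ next to $W$, so this bound holds for all $b\le M$ at once. The sets $N_b$ are disjoint, so every monomial has total degree at least $M(g+a)$.

Now evaluate $W$ at $\lambda h$, and keep $A$ and $B$ evaluated at $h$. Both are homogeneous of degree $Mg$, so

$$\|AJ\|,\ \|BJ\|=O(\lambda^{Ma}).\tag{S11}$$

The norms $|A|_1$ and $|B|_1$ do not depend on $\lambda$.

*Step 3: the overlap.* Let $\Xi(h)=W^\dagger B^\dagger AW$, with all factors evaluated at $h$. Using $S\Phi J_0=(S\Phi S)J_0$ to absorb the checks, we obtain

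$$\Xi=J_0^\dagger\Phi_B^\dagger L_K\Phi_AJ_0$$

with $\Phi_A$ and $\Phi_B$ labelled. The coefficient of $h^\alpha$ in $\Xi$ is thus a multiple of $J_0^\dagger L_K\sigma^\alpha J_0$. By (S1), it is a scalar whenever the degree is less than $d-|K|$. Let $\Xi_*$ be the part of degree exactly $d-|K|$, and define

$$\tau(h)=\tfrac12\operatorname{Tr}\big(\bar L\,\Xi_*(h)\big).$$

Since $\bar L$ anticommutes with $Q$, the condition $\tau\ne0$ implies $[\Xi_*,Q]\ne0$.

Write $J=W(\lambda h)D$, where the $2\times2$ matrix $D$ tends to $1$. Then $J^\dagger B^\dagger AJ=\lambda^{-2Mg}D^\dagger\,\Xi(\lambda h)\,D$. The matrix $DD^\dagger=(W^\dagger W)^{-1}$ is a scalar up to $O(\lambda^d)$. So is $D^\dagger D$, which has the same spectrum. Put

$$t=d-|K|-2Mg=q+2Mm,$$

and note that $t<d$. It follows that

$$[J^\dagger B^\dagger AJ,Q]=\lambda^t\,[\Xi_*,Q]+o(\lambda^t).\tag{S12}$$

If $\tau\ne0$, then Lemma 4, (S11) and (S12) give $\sqrt{\delta_Q}=\Omega(\lambda^{t-Ma})$. This is the stated bound.

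*Step 4: $\tau$ is not the zero polynomial.* Take the test field on $\Lambda=\operatorname{supp}L\setminus K$. We compute the coefficient of $\prod_{j\in\Lambda}x_j$ in $\tau$.

The set $\gamma_{bi}$ meets $\operatorname{supp}S_{bi}$ and lies within distance $a-1$ of it. All its neighbors therefore lie in $N_{bi}$, and $\Lambda\cap N_{bi}=\gamma_{bi}$. Hence

$$\gamma_{bi}\text{ is the component of }\Lambda\text{ in }G\text{ that meets }\operatorname{supp}S_{bi}.\tag{S13}$$

By Lemma 2, $u_{S_{bi}}$ involves only the $i$ variables of $\gamma_{bi}$. So $u_{i,\ell}\equiv0$ for $\ell>i$. By Lemma 3(b), $u_{i,i}\equiv\kappa_{bi}z^{\gamma_{bi}}$ with $\kappa_{bi}<0$.

Only the term $i=\ell=a$ survives in (S10), and its cofactor is triangular. Thus $f_b\equiv\prod_i\kappa_{bi}z^{\gamma_{bi}}$. For this field, $f_b$ is supported on $N_b$ and commutes with every other $F_{b'}$, so we may apply (S10) to the factors one at a time. This gives

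$$\Xi\equiv\Big(\prod_{b,i}\kappa_{bi}\Big)\,J_0^\dagger\,C^\dagger L_K\,z^\Gamma C\,J_0 .$$

The coefficient we want is

$$\Big(\prod_{b,i}\kappa_{bi}\Big)\sum_{I\subseteq\Lambda\setminus\Gamma}c_I\,c_{(\Lambda\setminus\Gamma)\setminus I}.\tag{S14}$$

It is positive, by Lemma 3(a) and because there is an even number of factors $\kappa_{bi}$. ∎

**Remark 1.** A different choice of codeword basis does not avoid the bound. Suppose that $J$ is any isometry onto the two lowest levels, with no requirement that $J\to J_0$. Step 3 still shows that the traceless part of $J^\dagger B^\dagger AJ$ has norm $\Omega(\lambda^t)$. The bound then holds for the sum of the failure probabilities of any $X$ decoder and any $Z$ decoder.

**Theorem 1** (formal). *Let the code be $r$-LDPC with $r\ge2$, and let $Q$ anticommute with the action of a logical Pauli operator of weight $d$. Let $a>2r$ and $M\ge0$ be integers with*

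$$2M(a-r)\le q,\qquad Ma\,r^{4a+4}\le p.\tag{S15}$$

*Then for generic $V$, every decoder has $\delta_Q=\Omega(\lambda^{2q-2M(a-2r)})$. In particular:*

*(a) With $c=[(2r+1)r^{8r+8}]^{-1}$, we have $\delta_Q=\Omega(\lambda^{2q-2\lfloor c\min(p,q)\rfloor})$.*

*(b) If $a>2r$, $r/(a-r)\le\eta$ and $q\le d/(3r^{4a+4})$, then $\delta_Q=\Omega(\lambda^{(1+\eta)q+2a})$.*

*The same bounds hold for $\varepsilon_Q$ with the exponents doubled.*

**Proof.** By Proposition 1 and (S4), it suffices to find a layout of type $(M,a,r)$. We may assume $M\ge1$.

A ball of radius $R$ in $G$ contains at most $r^{2R}$ qubits. Since $2Ma\,r^{4a+4}\le2p<d$, we can greedily choose $2Ma$ anchors in $\operatorname{supp}L$ at pairwise distance greater than $2a+2$.

The graph $G_L$ is a connected subgraph of $G$ with $d>r^{2a}$ vertices. So for each $i\le a$, a shortest path with $i$ edges starts at each anchor. Its first edge supplies the required check.

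Each $N_{bi}$ lies within distance $a+1$ of its anchor. These sets are therefore disjoint, and $|N|\le2Ma\,r^{2a+2}\le2p$. Together with the first inequality of (S15), this gives (S8).

For (a), take $a=2r+1$ and $M=\lfloor c\min(p,q)\rfloor$.

For (b), take $M=\lfloor q/(2a-2r)\rfloor$. Then $Ma\le q$ and $p\ge d/3$, so (S15) holds. The exponent satisfies

$$2q-2M(a-2r)\le q+\frac{r}{a-r}\,q+2a.\qquad∎$$

**Corollary 1** (formal). *Take the code and $Q$ as in Theorem 1. Let the input be a uniformly random eigenstate of $Q$, encoded and then subjected to independent depolarizing noise of rate $\rho=\lambda^\beta$.*

*(a) If $0<\beta\le2$, minimum-weight syndrome decoding fails with probability $O(\rho^{(d+1)/2})$.*

*(b) If $\beta>2$, there are $c,d_0>0$, depending only on $r$ and $\beta$, such that for $d\ge d_0$ and generic $V$, every decoder fails with probability $\Omega(\rho^{d/2}\lambda^{-cd})$.*

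**Proof.** (a) Let $P$ have weight $w<d/2$. The terms of $PW(\lambda h)$ of order less than $(d+1)/2-w$ carry fewer than $d/2$ errors and are decoded correctly. Given $P$, the failure probability is therefore $O(\lambda^{d+1-2w})=O(\rho^{(d+1)/2-w})$. Any error of weight $w$ has probability $O(\rho^w)$, and summing over all errors proves (a).

(b) Apply Theorem 1(b) with $\eta=(\beta-2)/4$, the smallest admissible $a$, and the largest admissible odd $q$. Every error of weight at most $p=(d-q)/2$ has probability $\Omega(\rho^p)$. The failure probability is thus

$$\Omega(\rho^p\delta_Q)=\Omega\big(\rho^{d/2}\lambda^{-\eta q+2a}\big).$$

Since $q$ grows linearly with $d$, this proves (b). ∎

## III. Proof of Theorem 2

For a syndrome $s$, let $\Pi_s$ be its projector and $R_s$ a Pauli operator of minimum weight with that syndrome. Syndrome decoding measures

$$O_0=\sum_sR_sJ_0QJ_0^\dagger R_s .$$

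This operator is traceless and satisfies $O_0^2=1$. Suppose that a Pauli operator $E$ has syndrome $s$, and that the weights of $E$ and $R_s$ sum to less than $d$. Then $EJ_0$ is proportional to $R_sJ_0$ by (S1), and

$$O_0EJ_0=EJ_0Q.\tag{S16}$$

**Theorem 2** (formal). *Take any $[[n,1,d]]$ stabilizer code with $d$ odd, any $V$ of the form (1), and the encoding (S3). Let $p\ge2$. For each $Q$ there is a unitary $U_Q$ such that*

$$\varepsilon_Q(U_Q^\dagger Z_0U_Q)=O(\lambda^{\min(4q,\,2q+6)}).$$

**Proof.** In this section $C$ and $W$ are evaluated at $\lambda h$. As in Ref. [4], we orthogonalize error spaces. We use only one error for each syndrome, which keeps all inverses bounded.

*Step 1: the network.* Let $\mathfrak B$ be the set of convergent series in $\lambda$ whose coefficient of order $j$ lies in $\sum_s\mathcal A_j\Pi_s$. Conjugation by a Pauli operator permutes the $\Pi_s$, so $\mathfrak B$ is closed under products and adjoints. By the binomial series, it contains the inverse and the inverse square root of each of its elements with constant term $1$.

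Let $\Sigma$ be the set of syndromes of errors of weight at most $p$, and put

$$\Pi=\sum_{s\in\Sigma}\Pi_s,\qquad\mathcal V=\sum_{s\in\Sigma}R_sCR_s\Pi_s,\qquad\Pi'=\mathcal V(\mathcal V^\dagger\mathcal V+1-\Pi)^{-1}\mathcal V^\dagger .$$

We have $\mathcal V=\mathcal V\Pi$, and $\mathcal V=\Pi$ at $\lambda=0$. So $\Pi'$ is the orthogonal projector onto the range of $\mathcal V$. This range contains the range of $R_sW=\mathcal VR_sJ_0$ for each $s\in\Sigma$. Define

$$\mathcal T=\mathcal V+(1-\Pi')(1-\Pi),\qquad U=\mathcal T(\mathcal T^\dagger\mathcal T)^{-1/2}.$$

The constant term of $\mathcal T$ is $1$, so $U$ is a unitary in $\mathfrak B$. Since $\mathcal T^\dagger\mathcal T$ commutes with $\Pi$, the unitary $U$ maps the range of $\Pi$ onto the range of $\Pi'$.

Our decoder is $O=UO_0U^\dagger$. It is Hermitian and traceless with $O^2=1$, so it equals $U_Q^\dagger Z_0U_Q$ for some unitary $U_Q$.

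*Step 2: low orders are decoded correctly.* Let $P$ have weight at most $p$ and syndrome $s$. Then $PJ_0=\omega R_sJ_0$ for some phase $\omega$. Write

$$\Psi=\sum_j\lambda^j\Psi_j=U^\dagger PW=\omega\,U^\dagger R_sW+U^\dagger(P-\omega R_s)W.$$

The first term has its range inside that of $\Pi$. Its coefficient of order $j$ is therefore a combination of maps $EJ_0$, where $E$ has weight at most $p+j$ and syndrome in $\Sigma$. Equation (S16) applies when $2p+j<d$, that is, when $j<q$.

For the second term, let $E$ be a Pauli operator of weight at most $j$. If $E$ commutes with both $P$ and $R_s$, then $(P-\omega R_s)EJ_0=0$. Otherwise $E$ shares a qubit with one of them. Since $PEJ_0$ and $R_sEJ_0$ are proportional, in either case

$$(P-\omega R_s)EJ_0\in\mathcal A_{p+j-1}J_0 .$$

Because $U^\dagger\in\mathfrak B$, the coefficient of order $j$ in the second term also lies in $\mathcal A_{p+j-1}J_0$. A minimum-weight correction is no heavier than the error. So (S16) applies when $2(p+j-1)<d$, that is, when $j<(q+3)/2$. Altogether,

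$$O_0\Psi_j=\Psi_jQ\qquad\text{for }j<\nu:=\min\{q,(q+3)/2\}.\tag{S17}$$

*Step 3: the expectation value.* Each $\Psi_j$ lies in $P\mathcal A_jJ_0$. By (S1), $\Psi_i^\dagger\Psi_j$ is a scalar for $i+j<d$. Since $p\ge2$, we have $2\nu\le q+3<d$.

If $i+j<2\nu$, then (S17) holds for $i$ or for $j$. In both cases $\Psi_i^\dagger O_0\Psi_j=\Psi_i^\dagger\Psi_jQ$. Summing over $i$ and $j$ gives

$$W^\dagger POPW=W^\dagger W\,Q+O(\lambda^{2\nu}).$$

Since $W^\dagger W$ is a scalar up to $O(\lambda^d)$, we get $J^\dagger POPJ=Q+O(\lambda^{2\nu})$. By (S4), $\varepsilon_Q=O(\lambda^{4\nu})$. ∎

**Remark 2.** With $U=1$, Eq. (S17) holds for $\nu=(q+1)/2$. Step 3 then recovers the bound $O(\lambda^{2q+2})$ of Ref. [4] for syndrome decoding, for all $p\ge1$.

**Remark 3.** For noiseless inputs, Ref. [4] asks whether its bound $O(\lambda^{2d})$ for syndrome decoding can be improved to the observed $O(\lambda^{2d+2})$. For fields of the form (1), it can, with a suitable codeword basis. Write $W=\sum_j\lambda^jW_j$, and put

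$$\xi=\sum_{i+j<d}\lambda^{i+j}W_i^\dagger W_j,\qquad\chi=\sum_{j<d/2}W_{d-j}^\dagger W_j .$$

Here $\xi=1+O(\lambda)$ is a scalar. We have $O_0W_j=W_jQ$ for $j<d/2$, so up to $O(\lambda^{d+1})$,

$$W^\dagger W=\xi+\lambda^d(\chi+\chi^\dagger),\qquad W^\dagger O_0W=\xi Q+\lambda^d(\chi Q+Q\chi^\dagger).$$

Replacing $W$ by $W(1-\lambda^d\chi^\dagger)$ in (S3) cancels both terms of order $d$, for all $Q$ at once. This gives $J^\dagger O_0J=Q+O(\lambda^{d+1})$, and hence $\varepsilon_Q=O(\lambda^{2d+2})$.

## IV. Proof of Theorem 3

The rotated surface code has qubits $(x,y)\in\{1,\dots,d\}^2$, where $y$ labels the row. Its checks act on the squares $\{x,x+1\}\times\{y,y+1\}$, intersected with the grid:

- There is a $Z$ check when $x+y$ is odd, $0\le x\le d$ and $1\le y\le d-1$.
- There is an $X$ check when $x+y$ is even, $1\le x\le d-1$ and $0\le y\le d$.

A column of $X$ operators is a logical $X$, and a row of $Z$ operators is a logical $Z$.

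**Theorem 3** (formal). *Take the rotated surface code of odd distance $d$, the encoding (S3), and any $Q\in\{X,Y,Z\}$. Suppose that $V$ is generic, or that $h_j^y=0$ and $h_j^x,h_j^z>0$ for all $j$.*

*(a) If $q\ge3$ and $d\ge(q+2)^2$, then $\min_O\varepsilon_Q(O)=\Theta(\lambda^{2q+6})$, and a QNN attains this order.*

*(b) For all $p,q\ge1$, every decoder has $\varepsilon_Q=\Omega(\lambda^{2q+8\lceil3q^2/p\rceil})$.*

**Proof.** A quarter turn of the grid, combined with a Hadamard gate on every qubit, preserves the set of checks and the hypotheses on $V$. It exchanges the logical $X$ and $Z$. We may therefore assume $Q\in\{Y,Z\}$ and take $L=\prod_yX_{(1,y)}$. The graph $G_L$ is the path along the first column.

*Step 1: layouts.* A layout of type $(M,a,1)$ exists whenever

$$4Ma(a+1)\le2p+2M(a-1)\le d.\tag{S18}$$

To see this, place the anchors at $(1,y)$ with $y=1+k(2a+2)$ and $0\le k<2Ma$. Each such $y$ is odd, so $Z_{(1,y)}Z_{(1,y+1)}$ is a check of weight two. Use this check, and take $\gamma_{bi}=\{(1,y+1),\dots,(1,y+i)\}$. By (S18), these paths fit in the grid.

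An edge of $G$ changes the row by at most one, so $N_{bi}$ lies in the $2a+2$ rows from $y-a$ to $y+a+1$. These ranges of rows are disjoint, and $|N\cap\operatorname{supp}L|\le4Ma(a+1)$. So (S8) holds.

*Step 2: generic fields.* For (a), take $M=1$ and $a=(q+1)/2$. Then $4a(a+1)=(q+2)^2-1$ and $2p+2(a-1)=d-1$, so (S18) holds. Proposition 1 gives $\delta_Q=\Omega(\lambda^{q+3})$, and (S4) gives $\varepsilon_Q=\Omega(\lambda^{2q+6})$. The hypotheses imply $p\ge2$, so Theorem 2 supplies the matching QNN.

For (b), let $M=\lceil3q^2/p\rceil$. We must show that $\delta_Q=\Omega(\lambda^{q+4M})$. If $2M>q$, this follows from the empty layout, which gives $\Omega(\lambda^{2q})$.

Otherwise take $a=1+\lfloor q/(2M)\rfloor\ge2$. Then $2M(a-1)\le q$, and

$$4Ma(a+1)\le24M(a-1)^2\le6q^2/M\le2p .$$

So (S18) holds. Since $a>q/(2M)$, the exponent $2q-2M(a-2)$ is at most $q+4M$.

*Step 3: positive fields.* It remains to show that $\tau(h)\ne0$ for these layouts when $h^y=0$ and all $h_j^x$ are positive.

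By Step 3 of Proposition 1, a monomial $h^\alpha$ in the variables $h^x,h^z$ occurs in $\tau$ only if $L_K\sigma^\alpha$ acts on the code as a multiple of the logical $X$. This operator must anticommute with every row of $Z$ operators. So $\sigma^\alpha$ has a factor $X$ in each of the $d-|K|$ rows that miss $K$. The monomial has degree $d-|K|$, so it has no other factors.

Thus $L'=L_K\sigma^\alpha$ is a product of $X$ operators, one in each row. It differs from $L$ by a product of $X$ checks, so it acts on the code as $\bar L$. The graph $G_{L'}$ is connected by Lemma 3, and its edges join only adjacent rows. It is therefore the path that visits the rows in order.

Consider the test field of $L'$ on $\Lambda'=\operatorname{supp}L'\setminus K$. There are two cases.

- If $\Lambda'$ misses the support of some $S_{bi}$, then $u_{S_{bi}}=1$ by Lemma 2. Hence $f_b=0$, and the monomial does not occur.
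- Otherwise, let $\gamma'_{bi}$ be the part of $\Lambda'$ in the rows of $\gamma_{bi}$. The rows immediately before and after these meet $K$, so they miss $\Lambda'$. Hence (S13) holds for $\Lambda'$ and $\gamma'_{bi}$. The anchor followed by $\gamma'_{bi}$ is a shortest path in $G_{L'}$, so Lemma 3 applies. The calculation leading to (S14) then gives a positive coefficient in the variables $x_j=-h_j^x$.

On the subspace $h^y=0$, the polynomial $\tau$ is therefore homogeneous in the $x_j$ with nonnegative coefficients. The coefficient for $L'=L$ is positive. So $\tau$ does not vanish when all $h_j^x$ are positive. ∎
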